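# Stratified Splitting for Network Signatures: When the Rare Tails Can Be Estimated in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the $n$ edges of a network be switched on in uniformly random order. The law of the moment at which the terminals become connected is the signature of the network. Its two tails are the normalized coefficients of the reliability and unreliability polynomials, and they may be exponentially small. We ask when they can be estimated to relative accuracy in polynomial time.

We prove that stratified splitting Sequential Monte Carlo is a fully polynomial randomized approximation scheme (FPRAS) for the lower tail in every network with a fixed number of terminals. It is an FPRAS for the upper tail in every planar network, and in every network with $O(\log n)$ non-terminal vertices. Consequently, each entry of the signature has an FPRAS in all-terminal networks, and in planar networks with a fixed number of terminals. For general two-terminal networks, in contrast, the upper tail is NP-hard to approximate within a factor $2^{n^{1-\alpha}}$, for any fixed $\alpha>0$.

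*Keywords:* Network Reliability, Signature, Permutation Monte Carlo, Multilevel Splitting, Rare Events

## 1. Introduction

The topology of a network is usually known much better than the failure law of its components, so it is useful to describe the contribution of the topology alone. Let $G=G(V,E,W)$ be a connected undirected graph with $\nu$ vertices, $n$ edges, and a set $W$ of at least two terminals. Loops and parallel edges are allowed. A set of edges is *UP* if it connects all the terminals, and *DOWN* otherwise. Let the edges be born in uniformly random order, and let $T$ be the number of births needed to reach an UP set. Put

$$s_t=\mathbb P(T=t),\qquad F_t=\mathbb P(T\le t),\qquad \bar F_t=\mathbb P(T>t).$$

Up to reversal of the index, $(s_t)$ is Samaniego's signature [2], also called the D-spectrum [3]. We call $F_t$ the *lower tail* and $\bar F_t$ the *upper tail*.

Exact computation of the signature is #P-hard [4, 5]. One therefore looks for an FPRAS: an algorithm that achieves relative error $\varepsilon$ with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$. Taking medians of independent runs makes the failure probability exponentially small.

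Much is known when the edges fail independently with given probabilities. Karger [6] gave an FPRAS for all-terminal unreliability, and Guo and Jerrum [7] gave one for all-terminal reliability. Karp and Luby [8] treated planar unreliability when the failure probabilities are sufficiently small. Recently, Feng, Fu and Guo [9] found an FPRAS for two-terminal reliability (see also [10]) and showed that two-terminal unreliability is #BIS-hard.

These algorithms evaluate a polynomial at a point, whereas the signature asks for its individual coefficients. Approximation schemes for $F_t$ follow from matroid base counting when $W=V$ [11], and from counting words of automata for two terminals in a directed acyclic graph [12]. We know of no such guarantee for general two-terminal networks.

Our starting point is the Splitting Sequential Monte Carlo (SSMC) method of Vaisman, Kroese and Gertsbakh [1]; see also [13]. They traced the failure of Lomonosov's estimators [14] to rare values of $T$, and used splitting to reach those values. Their efficiency proof assumes that all surviving trajectories of a given length behave alike. We replace this assumption by an inequality that can be verified for large classes of networks. The results are as follows.

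1. For a fixed number of terminals, $F_t$ has an FPRAS (Theorem 4.1).
2. For planar networks with any terminal set, $\bar F_t$ has an FPRAS (Theorem 4.2).
3. For networks with $O(\log n)$ non-terminal vertices, both tails have an FPRAS (Theorem 4.4).
4. For general two-terminal networks, approximating $\bar F_t$ is NP-hard (Theorem 4.6).

Whenever both tails can be approximated, so can every entry $s_t$ (Corollary 4.5). The restriction in the first result cannot simply be dropped. Indeed, deciding whether $F_t>0$ is the Steiner tree problem, which is NP-complete even for planar graphs [15].

The algorithm combines Chen's stratified sampling of trees [16] with a budget, as in stochastic enumeration [17] and in [1]. Our efficiency condition is related to the imbalance parameter of Aldous and Vazirani [18]. From [9] we take two ideas: tracking the last explored vertex on a search-tree path, and analyzing a martingale of predictions. The analysis in [9] uses Harris's inequality, which fails when the number of working edges is fixed. Our main new tool is an injection that takes its place (Lemma 3.3).

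Section 2 shows why existing estimators do not suffice. Section 3 presents the algorithm and its analysis. Section 4 treats the network models, and Section 5 lists open questions.

## 2. Permutation Monte Carlo and the Signature

Let $N_t$ and $\bar N_t$ be the numbers of UP and DOWN sets of size $t$. The first $t$ births form a uniform $t$-set, so

$$F_t=N_t\Big/\binom nt,\qquad \bar F_t=\bar N_t\Big/\binom nt .$$

Suppose that the edge states are exchangeable, and that exactly $t$ edges are up with probability $b_t$. The reliability and the unreliability are then

$$\sum_t b_tF_t\qquad\text{and}\qquad\sum_t b_t\bar F_t. \tag{1}$$

Relative estimates of one tail thus give relative estimates of the corresponding sum for all exchangeable laws at once.

Permutation Monte Carlo estimates the signature from independent random permutations. SSMC grows $B$ permutations in parallel and replaces those that reach the UP state by copies of the others. The following example shows that this can miss the upper tail even in a series-parallel network.

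**Example 2.1 (A bad example for SSMC).** Let $k$ be even. Join one terminal to a middle vertex by a bundle of $k$ parallel edges. Join the middle vertex to the other terminal by $k+1$ disjoint paths of $k$ edges each. The bundle is the only separating set of size $k$, so $T>n-k$ occurs only when the bundle is born last.

During the first $n/2$ births, a trajectory completes a path or avoids the bundle with probability at most $(k+2)2^{-k}$. No splitting takes place before some trajectory finishes. Hence SSMC estimates the positive number $\bar F_{n-k}$ by zero with probability at least $1-B(k+2)2^{-k}$.

One might instead tune a common edge probability $p$ until the desired coefficient dominates. This also fails.

**Example 2.2 (A coefficient hidden at every $p$).** Join two terminals by a path of $k$ edges and, in parallel, by a chain of $k+2$ double edges. Then $N_k=1$, $N_{k+1}=n-k$ and $N_{k+2}\ge2^{k+2}$. With $z=p/(1-p)$, the share of the reliability that comes from sets of size $k+1$ is at most

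$$\frac{nz}{1+2^{k+2}z^2}\le n\,2^{-k/2-2}\qquad\text{for every }p\in(0,1).$$

In both examples, the states of interest are outnumbered by states of another kind. We therefore give each kind its own budget.

## 3. The Stratified Splitting Sequential Monte Carlo

Consider a rooted tree with levels $0,\dots,h$, in which each node has at most $\Delta$ children. Some nodes of level $h$ are *accepting*. Let $H(x)$ be the number of accepting nodes in the subtree of $x$. We wish to estimate $\ell=H(\text{root})$. Each level is partitioned into at most $S$ *strata*.

**Algorithm 3.1 (Stratified splitting).** *Given the tree and a budget $B$, execute the following steps.*

1. **(Initialization)** Set $r\leftarrow0$. Let $\mathcal W^{(0)}$ consist of the root, with weight 1.
2. **(Expansion)** Set $r\leftarrow r+1$. List in $\mathcal C^{(r)}$ all children of all members of $\mathcal W^{(r-1)}$. Each child inherits the weight of its parent.
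3. **(Splitting)** For each stratum $\sigma$ of level $r$, let $M_\sigma$ be the total weight of its members in $\mathcal C^{(r)}$. If $M_\sigma>0$, make $B$ independent draws from these members, with probabilities proportional to their weights. Insert each draw into $\mathcal W^{(r)}$ with weight $M_\sigma/B$.
4. **(Stopping Condition)** If $r<h$, go to Step 2. Otherwise, output the total weight $C$ of the accepting members of $\mathcal W^{(h)}$.

**Remark 3.1 (Computational complexity).** At most $hSB\Delta$ children are generated. The weights in $\mathcal W^{(r)}$ are multiples of $B^{-r}$ and sum to at most $\Delta^r$, so they have polynomially many bits. In all our applications, children, strata and acceptance are computable in polynomial time.

### 3.1. The Analysis

Write $\gamma_r(f)$ and $\eta_r(f)$ for the weighted sums of a function $f$ over $\mathcal W^{(r)}$ and $\mathcal C^{(r)}$. Let $\mathcal F_r$ be the history up to the construction of $\mathcal W^{(r)}$.

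**Theorem 3.1 (Unbiased estimator).** *We have $\mathbb E(C)=\ell$, and $\mathbb E(M_\sigma)=|\sigma|$ for every stratum of positive level. Moreover, $Z_r=\gamma_r(H)$ is a nonnegative martingale with $Z_0=\ell$ and $Z_h=C$.*

*Proof.* Let $f^+(x)$ be the sum of $f$ over the children of $x$. Steps 2 and 3 give

$$\mathbb E(\gamma_r(f)\mid\mathcal F_{r-1})=\eta_r(f)=\gamma_{r-1}(f^+).$$

By induction, $\mathbb E\gamma_r(f)$ and $\mathbb E\eta_r(f)$ both equal the sum of $f$ over level $r$. The martingale property follows because $H^+=H$ on levels $0,\dots,h-1$. ∎

**Theorem 3.2 (Efficiency).** *Suppose that, for some $\kappa\ge1$,*

$$|\sigma|\,H(x)\le\kappa\,\ell\qquad\text{for every stratum }\sigma\text{ and every }x\in\sigma. \tag{2}$$

*If $B\ge64h^2S\kappa/\varepsilon^2$, then $\mathbb P(|C-\ell|\le\varepsilon\ell)\ge3/4$.*

*Proof.* If $\ell=0$, then $C=0$. Assume that $\ell>0$.

1. **The stratum weights.** Let $\mathcal G_r$ be the event that $M_\sigma\le8hS|\sigma|$ for all strata of levels $1,\dots,r$. This event belongs to $\mathcal F_{r-1}$. By Theorem 3.1, Markov's inequality and a union bound, $\mathbb P(\mathcal G_h)\ge7/8$.

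2. **The increments.** The draws of Step 3 are conditionally independent. On $\mathcal G_r$, condition (2) therefore gives

$$\operatorname{Var}(Z_r\mid\mathcal F_{r-1})\le\sum_\sigma\frac{M_\sigma}{B}\,\eta_r(H^2\mathbf 1_\sigma)\le\frac{8hS\kappa\ell}{B}\,\eta_r(H)=\frac{8hS\kappa\ell}{B}\,Z_{r-1}.$$

Put $Y=\sum_{r=1}^h\mathbf 1_{\mathcal G_r}(Z_r-Z_{r-1})$. Its summands are martingale differences, so

$$\mathbb E(Y^2)\le\frac{8h^2S\kappa\ell^2}{B}\le\frac{\varepsilon^2\ell^2}{8}.$$

Hence $\mathbb P(|Y|>\varepsilon\ell)\le1/8$. On $\mathcal G_h$ we have $Y=C-\ell$, and the theorem follows. ∎

Note that the nodes of a stratum need not have comparable values of $H$. Most of them may have $H=0$.

### 3.2. Marked Searches

We next construct trees that satisfy (2). Let $\Gamma$ be a graph with edge set $E$; it will be either $G$ or its planar dual. Fix an order on $E$ and a vertex $v$ of $\Gamma$. Let $\mathcal A$ be a family of subsets of $E$ that is closed under taking supersets. We wish to count the family $\mathcal A_t$ of its members of size $t$.

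The *search from $v$* examines a set $A\subseteq E$ by revealing, for one edge at a time, whether it belongs to $A$. It maintains a set $D$ of discovered vertices, initially $\{v\}$.

- The search is *open* while some unrevealed edge has an end in $D$. It then reveals the first such edge. If this edge belongs to $A$ and has an end outside $D$, that end joins $D$ and the edge becomes a *tree edge*.
- Otherwise the search is *closed*, and it reveals the first unrevealed edge.

A *transcript* $\tau$ records an initial part of a search. It determines the discovered set $D(\tau)$, the set $U(\tau)$ of revealed edges that belong to $A$, and the set $R(\tau)$ of edges that remain unrevealed. Call $\tau$ *successful* if $U(\tau)\in\mathcal A$.

The nodes of the *tree with $d$ marks* are the pairs $(\tau,\mathbf u)$ with $\mathbf u=(u_1,\dots,u_d)\in D(\tau)^d$. The root has the empty transcript and all marks at $v$. A child extends $\tau$ by one step. If this step discovers a vertex $z$ through the edge $yz$, any subset of the marks at $y$ may move to $z$. Otherwise the marks stay in place. Every pair other than the root has exactly one parent.

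Finally, we delete all proper descendants of nodes whose transcripts are closed and unsuccessful. The construction has three immediate properties.

- **(P1)** The tree edges of $\tau$ form a spanning tree of $D(\tau)$. A closed transcript of $A$ has revealed the whole component of $v$ in $A$. So if the edge set of that component lies in $\mathcal A$, no node carrying a transcript of $A$ is deleted.
- **(P2)** If a remaining node has an unsuccessful transcript $\tau$, then all steps of $\tau$ were taken while the search was open. Thus every revealed edge has an end in $D(\tau)$, and every edge of $U(\tau)$ has both ends there.
- **(P3)** If $(\tau',\mathbf u')$ descends from $(\tau,\mathbf u)$, then $U(\tau')\setminus U(\tau)$ contains a path of tree edges from $u_i$ to $u_i'$, for each $i$.

The next lemma attaches the future of one transcript to the past of another, without changing the number of selected edges.

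**Lemma 3.3 (Transplanting).** *Let $\Sigma$ be a set of transcripts of the search from $v$, all of the same length and with $|U(\tau)|=a$. Let $\tau_0\in\Sigma$, and let $\mathcal B$ be a family of $(t-a)$-subsets of $R(\tau_0)$. Suppose that for all $\tau\in\Sigma$ and $\beta\in\mathcal B$,*

$$\text{there is }Q\subseteq\beta\text{ with }U(\tau)\cup Q\in\mathcal A\text{ and }|Q\setminus R(\tau)|\le d. \tag{3}$$

*Then $|\Sigma|\,|\mathcal B|\le(n+1)^d\,|\mathcal A_t|$.*

*Proof.* For each $\tau$, choose a bijection $g_\tau:R(\tau_0)\to R(\tau)$ that fixes every edge of $R(\tau_0)\cap R(\tau)$. Given $(\tau,\beta)$, choose $Q$ as in (3) and put

$$J=Q\setminus\big(R(\tau)\cup U(\tau)\big),\qquad A=U(\tau)\cup J\cup g_\tau(\beta\setminus J).$$

Thus $J$ consists of the edges of $Q$ that $\tau$ revealed to be absent, and $|J|\le d$.

The three parts of $A$ are disjoint, so $|A|=a+|\beta|=t$. An edge of $Q$ lies in $U(\tau)$, in $J$, or in $R(\tau)$. In the last case it is fixed by $g_\tau$. Hence $A\supseteq U(\tau)\cup Q$, and so $A\in\mathcal A_t$.

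The pair $(A,J)$ determines $(\tau,\beta)$. Indeed, $A\setminus J$ agrees with $\tau$ on all edges that $\tau$ reveals. Running the search on $A\setminus J$ for the prescribed number of steps therefore recovers $\tau$, and then

$$\beta=J\cup g_\tau^{-1}\big(A\cap R(\tau)\big).$$

There are at most $(n+1)^d$ possible sets $J$. ∎

**Corollary 3.4.** *Consider a tree with $d$ marks, or several such trees joined under a new root. Assume the following.*

1. *The map $(\tau,\mathbf u)\mapsto U(\tau)$ is a bijection from the accepting nodes onto $\mathcal A_t$.*
2. *The nodes of a stratum lie in the same marked tree, and agree in their marks, in $|U(\tau)|$, and in whether they are successful.*
3. *Whenever $(\tau_0,\mathbf u)$ and $(\tau,\mathbf u)$ lie in an unsuccessful stratum, and a set $A$ is accepted below $(\tau_0,\mathbf u)$, condition (3) holds for $\tau$ and $\beta=A\setminus U(\tau_0)$.*

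*Then (2) holds with $\kappa=(n+1)^d$.*

*Proof.* At the root, (2) is trivial. For $x=(\tau_0,\mathbf u)\in\sigma$, let $\Sigma$ be the set of transcripts in $\sigma$. Let $\mathcal B$ consist of the sets $A\setminus U(\tau_0)$ with $A$ accepted below $x$. Then $|\Sigma|=|\sigma|$ and $|\mathcal B|=H(x)$. In a successful stratum, (3) holds with $Q=\emptyset$. So Lemma 3.3 applies to every stratum. ∎

## 4. Network Models

In all the results below, the index $t$ is part of the input.

### 4.1. Model 1: few terminals

**Theorem 4.1.** *For a network with $d+1$ terminals, $F_t$ can be estimated with relative error $\varepsilon$, with probability at least $3/4$, in time $n^{O(d)}\operatorname{poly}(1/\varepsilon)$. For fixed $d$ this is an FPRAS.*

*Proof.* Write $W=\{w_0,\dots,w_d\}$. Take $\Gamma=G$ and $v=w_0$, let $\mathcal A$ be the family of UP sets, and use $d$ marks. Accept a node of level $n$ if $|U(\tau)|=t$ and $\mathbf u=(w_1,\dots,w_d)$. By (P1), the accepting nodes correspond bijectively to $\mathcal A_t$, so $\ell=N_t$.

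Stratify each level by the marks, by $|U(\tau)|$, and by success. Then $S\le2(n+1)\nu^d$ and $\Delta\le2^d+1$.

It remains to check the third assumption of Corollary 3.4. By (P3), $\beta$ contains a path from $u_i$ to $w_i$ for each $i$. Since $u_i\in D(\tau)$, this path has a last vertex in $D(\tau)$. Let $Q_i$ be the part of the path from that vertex to $w_i$, and let $Q=\bigcup_iQ_i$.

By (P1), the set $U(\tau)\cup Q$ is UP. Only the first edge of each $Q_i$ can have an end in $D(\tau)$. By (P2), at most $d$ edges of $Q$ are therefore revealed in $\tau$. This proves (3).

Theorem 3.2 now applies with $h=n$ and $\kappa=(n+1)^d$. ∎

### 4.2. Model 2: planar networks

**Theorem 4.2.** *There is an FPRAS for $\bar F_t$ on planar networks with arbitrary terminal sets.*

*Proof.* Taking complements, $\bar N_t$ counts the sets of $j=n-t$ edges whose removal separates the terminals. Let $\mathcal A$ be the family of all such separating sets, of any size. We estimate $|\mathcal A_j|$.

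1. **Duality.** Embed $G$ in the plane, and let $\Gamma$ be its dual, with the same edge set. Fix $w_0\in W$ and, for each other terminal $w$, a path $P_w$ in $G$ from $w_0$ to $w$. The *$w$-parity* of a walk in $\Gamma$ is the number of times that it uses edges of $P_w$, modulo 2.

   The minimal edge cuts of $G$ are the cycles of $\Gamma$. Such a cut separates $w_0$ from $w$ exactly when it meets $P_w$ an odd number of times. Also, a closed walk of odd parity contains a cycle of odd parity. Hence $A\in\mathcal A$ if and only if $A$ contains a closed walk of odd $w$-parity for some $w$.

2. **The tree.** For each pair $(w,v)$, where $w\in W\setminus\{w_0\}$ and $v$ is a vertex of $\Gamma$, take the tree with two marks for the search from $v$. Join these trees under a new root, and fix an order on the pairs.

   Within the tree of $(w,v)$, parity means $w$-parity. For $y\in D(\tau)$, let $\pi_\tau(y)$ be the parity of the tree path from $v$ to $y$. This value does not change when $\tau$ is extended. Call an edge $e=yz$ of $U(\tau)$ with both ends in $D(\tau)$ *odd* if

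$$\pi_\tau(y)+\pi_\tau(z)+\mathbf 1\{e\in P_w\}\equiv1\pmod 2.$$

   In a complete transcript of $A$, an odd edge exists exactly when the component of $v$ in $A$ contains a cycle of odd parity.

   Accept a node with a complete transcript and $A=U(\tau)$ if the following hold: $|A|=j$; the pair $(w,v)$ is the first one for which the component of $v$ in $A$ contains a cycle of odd $w$-parity; and $(u_1,u_2)$ are the ends of the first odd edge, in a fixed order. By (P1), each member of $\mathcal A_j$ is accepted exactly once.

3. **The strata.** Stratify by $w$, $v$, the marks, $|U(\tau)|$, success, and the bit $\pi_\tau(u_1)+\pi_\tau(u_2)$. Then $S\le4(n+1)^5$.

4. **Condition (3).** Let $\tau_0,\tau,A,\beta$ be as in Corollary 3.4, with $j$ in place of $t$. Let $e$ be the first odd edge of $A$. Then $e\notin U(\tau_0)$, since otherwise (P1) and (P2) would make $\tau_0$ successful. So $e\in\beta$.

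   By (P3), the edge $e$ and the future routes of the two marks form a nonempty walk in $\beta$ from $u_1$ to $u_2$. Its parity is

$$1+\pi_{\tau_0}(u_1)+\pi_{\tau_0}(u_2)\equiv1+\pi_\tau(u_1)+\pi_\tau(u_2).$$

   Cut this walk at every visit to $D(\tau)$. Assign to a piece from $y$ to $z$ its parity plus $\pi_\tau(y)+\pi_\tau(z)$. These numbers sum to 1 modulo 2, so one of them is 1. Let $Q$ be the edge set of the corresponding piece.

   This piece and the tree paths of $\tau$ to its ends form a closed walk of odd parity. Hence $U(\tau)\cup Q\in\mathcal A$. Only the first and last edges of the piece can have an end in $D(\tau)$. By (P2), at most two edges of $Q$ are revealed in $\tau$.

Corollary 3.4 gives $\kappa=(n+1)^2$, and Theorem 3.2 applies with $h=n+1$. ∎

**Remark 4.1 (Survival signatures).** Suppose that the edges are divided into a fixed number $m$ of types, and that the number of working edges of each type is prescribed. The resulting UP probabilities form the survival signature [19]. Theorems 4.1 and 4.2 extend to these UP and DOWN probabilities, respectively. Let the strata record the numbers of revealed and of selected edges of each type, and choose $g_\tau$ in Lemma 3.3 to preserve types. This multiplies $S$ by at most $(n+1)^{2m}$ and leaves $\kappa$ unchanged.

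**Remark 4.2 (Directed networks and vertex failures).** Theorem 4.1 also holds when UP means that all terminals are reachable from $w_0$ in a directed graph. An open search now reveals arcs whose tails lie in $D$, and only the first arc of each $Q_i$ has its tail there. This covers vertex failures as well. Represent each vertex and each edge by an arc, and join incident elements by arcs of an extra type, all of which are required to work.

### 4.3. Model 3: few non-terminal vertices

Here one stratum per level is enough, so the algorithm is a close relative of the original SSMC. We use a bound that goes back to Lomonosov and Polesskii [20]; see [21, Lemma 3.4]. Suppose that a graph has at most $\nu$ vertices, that each of its cuts has at least $c$ edges, and that its edges fail independently with probability $q$. Then

$$\mathbb P(\text{the graph is disconnected})\le\nu^2q^c. \tag{4}$$

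**Lemma 4.3.** *Let a network have at most $\rho$ non-terminal vertices, and let every edge set that separates its terminals have size at least $c$. Put $K=2^\rho\nu^3(n+1)$. Then*

$$\bar N_t\le K\binom{n-c}{t}\qquad\text{for }0\le t\le n-c.$$

*Proof.* The case $t=0$ is trivial. Let the edges fail independently with probability $q=1-p$, and fix a terminal $w_0$.

For a set $Y$ of non-terminals and a terminal $w\ne w_0$, form a graph $G_{Y,w}$ by merging $Y$ into $w_0$ and all other non-terminals into $w$. Every vertex of this graph contains a terminal, so each of its cuts has at least $c$ edges.

If the network is DOWN, choose $w$ outside the component of $w_0$, and let $Y$ be the set of non-terminals inside that component. Then $G_{Y,w}$ is disconnected. By (4) and a union bound,

$$\bar N_t\,p^tq^{n-t}\le2^\rho\nu^3q^c .$$

Thus $\bar N_t\,p^tq^{n-c-t}\le2^\rho\nu^3$, and by continuity this holds for all $p\in[0,1]$. Take $p=t/(n-c)$. Then $t$ is a mode of the binomial law with parameters $n-c$ and $p$, so

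$$\binom{n-c}{t}p^tq^{n-c-t}\ge\frac1{n+1}.$$

The claim follows. ∎

**Theorem 4.4.** *For a network with $\rho$ non-terminal vertices, both $F_t$ and $\bar F_t$ can be estimated with relative error $\varepsilon$, with probability at least $3/4$, in time $4^\rho\operatorname{poly}(n,1/\varepsilon)$.*

*Proof.*

1. **Upper tail.** Let $c$ be the least size of a separating set. We may assume $1\le t\le n-c$, since $\bar F_0=1$ and $\bar F_t=0$ for $t>n-c$. Write $(a)_b=a(a-1)\cdots(a-b+1)$.

   Let level $r$ of the tree consist of the sequences of $r$ distinct edges that form a DOWN set, for $r\le t$. Use one stratum per level, and accept all nodes of level $t$. Sequences that avoid a fixed minimum separating set are DOWN, so

$$\ell=t!\,\bar N_t\ge(n-c)_t.$$

   By Lemma 4.3, level $r$ has at most $K(n-c)_r$ nodes. Contract the edges of one such node $x$, keeping loops. The resulting network has $n-r$ edges, at most $\rho$ non-terminals, and no separating set of size below $c$. Lemma 4.3 gives $H(x)\le K(n-r-c)_{t-r}$.

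   The product of these two bounds is $K^2(n-c)_t\le K^2\ell$. So Theorem 3.2 applies with $\kappa=K^2$.

2. **Lower tail.** By [11], there is an FPRAS for the number of independent sets of a given size in a matroid with an independence oracle. For a cographic matroid, it estimates the number $k_i(X)$ of connected spanning subgraphs of $G[X]$ with $i$ edges. Classifying UP sets by the component that contains the terminals gives

$$N_t=\sum_{X\supseteq W}\ \sum_i k_i(X)\binom{|E(G-X)|}{t-i}.$$

   This sum has at most $2^\rho(n+1)$ nonnegative terms, and we estimate each of them. ∎

**Corollary 4.5 (The whole signature).** *Every entry $s_t$ has an FPRAS on each of the following classes:*

- *networks with $O(\log n)$ non-terminal vertices, which include all-terminal networks;*
- *planar networks with a fixed number of terminals.*

*For arbitrary networks with a fixed number of terminals, $s_t$ has an FPRAS for the indices with $\mathbb P(T\ge t)\ge1/4$.*

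The proof is given in Appendix A.

### 4.4. Model 4: general two-terminal networks

The upper tail cannot be handled in general. Our reduction follows the use of graph bisection for two-objective cuts in [22]. The second objective is encoded by the number of ways to cut bundles of parallel paths, which resemble the test networks $\mathfrak S(n)$ of [1].

**Theorem 4.6.** *Fix $\alpha\in(0,1)$. For simple two-terminal networks, it is NP-hard to approximate $\bar F_t$ within a factor $2^{n^{1-\alpha}}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves this factor for all $\bar F_t$, or for all $s_t$.*

*Proof.* The following problem is NP-complete [23]. Given a simple graph $\Gamma$ with $2k$ vertices and $m$ edges, and an integer $0\le b\le m$, decide whether some set $X$ of $k$ vertices has $|\partial X|\le b$. Here $\partial X$ is the set of edges that leave $X$.

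1. **The network.** Put $a=m+1$, and let $L$ be an integer chosen below. Add terminals $w_0$ and $w_1$ to $\Gamma$. Join each vertex of $\Gamma$ to $w_0$ by $L$ paths of two edges, and to $w_1$ by $L+a$ paths of three edges. All these paths are internally disjoint. The network is simple, and $n=m+2k(5L+3a)$.

2. **Its cuts.** For $X\subseteq V(\Gamma)$, an *$X$-cut* consists of $\partial X$, one edge from each path joining $X$ to $w_1$, and one edge from each path joining $V(\Gamma)\setminus X$ to $w_0$. Every $X$-cut separates the terminals. Conversely, every separating set contains an $X$-cut, where $X$ consists of the vertices of $\Gamma$ that stay connected to $w_0$.

   An $X$-cut has $2kL+a|X|+|\partial X|$ edges. The number of $X$-cuts is $4^{kL}\theta^{|X|}$, where $\theta=3^{L+a}/2^L$.

3. **The gap.** Put $j=2kL+ak+b$ and $t=n-j$. Then $\bar N_t$ counts the separating sets of size $j$.

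   Suppose that a required set $X$ exists. Pad all $X$-cuts with the same $b-|\partial X|$ edges of $\Gamma$ outside $\partial X$. This gives

$$\bar N_t\ge4^{kL}\theta^k.$$

   Suppose that no such set exists. Since $a>b$, an $X$-cut of size at most $j$ must have $|X|\le k-1$. Extending it to size $j$ adds at most $ak+b$ edges. Hence

$$\bar N_t\le4^k\cdot4^{kL}\theta^{k-1}n^{ak+b}.$$

The ratio of the two bounds is at least $(3/2)^L/(4^kn^{ak+b})$. Take $L=k^e$, where $e\ge\max(4,1/\alpha)$ is a fixed integer. Then $n=\Theta(k^{e+1})$ and $ak+b=O(k^3)$. For large $k$, the binary logarithm of the ratio is at least $L/2$. This exceeds $2n^{1-\alpha}$, because $(e+1)(1-\alpha)<e$.

An approximation within a factor $2^{n^{1-\alpha}}$ therefore distinguishes the two cases. Finally, approximations of $s_{t+1},\dots,s_n$ add up to an approximation of $\bar F_t$ with the same factor. ∎

## 5. Concluding Remarks

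Splitting with a separate budget for each stratum estimates the lower tail of the signature in polynomial time when the number of terminals is fixed. It does the same for the upper tail when the network is planar or has $O(\log n)$ non-terminals. By (1), the guarantees hold simultaneously for all exchangeable failure laws. For general two-terminal networks the two tails behave differently: one has an FPRAS, and the other is NP-hard to approximate.

The polynomials in our bounds have high degree, and we make no claim about practical running times. It would be useful to reduce them, and to replace $n^{O(d)}$ in Theorem 4.1 by $2^{O(d)}\operatorname{poly}(n)$. Theorem 4.6 relies on fixing the number of failed edges. It leaves open the question from [9] of whether two-terminal unreliability under independent failures is NP-hard to approximate.

## Appendix A. From Tails to Entries

Subtracting two estimates can destroy relative accuracy. The following bound limits the loss. It is a quantitative form of the known fact that a signature has no internal zeros [24].

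**Lemma A.1.** *For every network and $1\le t\le n$, we have $t\,s_t\ge F_t\,\bar F_{t-1}$.*

*Proof.* Let $X$ and $Y$ be independent uniform subsets of $E$, of sizes $t$ and $t-1$. Put $k=|X\setminus Y|\le t$. Order $X\setminus Y$ and $Y\setminus X$ uniformly at random. Transform $X$ into $Y$ by alternately deleting an edge of the first set and adding an edge of the second.

With probability $F_t\bar F_{t-1}$, the set $X$ is UP and $Y$ is DOWN. In that case one of the $k$ deletions turns an UP set into a DOWN set.

The construction is invariant under permutations of $E$. Given $k$, each deletion therefore removes a uniform edge from a uniform $t$-set, and so turns UP into DOWN with probability $s_t$. A union bound completes the proof. ∎

*Proof of Corollary 4.5.* Estimate the available tails at $t-1$ and $t$ with relative error $\varepsilon/(8n)$, where $\varepsilon\le1$. Use medians so that all these estimates are accurate together with probability at least $3/4$.

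If $\bar F_{t-1}\ge1/4$, then Lemma A.1 gives $F_t\le4ns_t$. The identity $s_t=F_t-F_{t-1}$ then yields an estimate with error at most $\varepsilon s_t$. Together with Theorem 4.1, this proves the last assertion.

If $F_t\ge1/4$, the same argument applies to $s_t=\bar F_{t-1}-\bar F_t$. In the two listed classes, both tails are available by Theorems 4.1, 4.2 and 4.4. Since $F_t+\bar F_{t-1}\ge1$, whichever of these two numbers has the larger estimate is at least $1/4$. We use the corresponding identity. ∎
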